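\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\begin{document}
\title{Large and moderate deviations for Gaussian neural networks:\\ a proof by contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the large and moderate deviation principles of Macci, Pacchiarotti and Torrisi for
deep Gaussian neural networks with a bounded and continuous pre-activation function. In law, the output is a
fixed continuous function of independent empirical measures, one for each hidden layer, and of a Gaussian
matrix. Both principles then follow from Sanov's theorem and the contraction principle, and no conditional
large deviation principle is needed. A variant of the argument covers the ReLU function.
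\end{abstract}

\section{Introduction}

Before training, the parameters of a neural network are usually drawn at random, and it is natural to ask how
the resulting random function behaves when the hidden layers are wide. We consider \emph{fully connected
neural networks} with $L\geq 1$ hidden layers of widths $n_1,\ldots,n_L$, input dimension $n_0$, output dimension
$n_{L+1}$ and pre-activation function $\sigma:\mathbb{R}\to\mathbb{R}$. Such a network sends
$x\in\mathbb{R}^{n_0}$ to the vector $Z^{(L+1)}(x)\in\mathbb{R}^{n_{L+1}}$ computed from
\begin{equation}\label{eq:model}
\left\{\begin{array}{ll}
Z_i^{(1)}(x)=b_i^{(1)}+\sum_{j=1}^{n_0}W_{ij}^{(1)}x_j&(1\leq i\leq n_1)\\[3pt]
Z_i^{(\ell+1)}(x)=b_i^{(\ell+1)}+\sum_{j=1}^{n_\ell}W_{ij}^{(\ell+1)}\sigma(Z_j^{(\ell)}(x))
&(1\leq i\leq n_{\ell+1},\ 1\leq\ell\leq L).
\end{array}\right.
\end{equation}
The network is \emph{Gaussian} if the biases and the weights are independent centered Normal random variables
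and, for some $C_b\geq 0$ and $C_W>0$,
$$\mathrm{Var}(b_i^{(\ell)})=C_b,\qquad\mathrm{Var}(W_{ij}^{(\ell)})=C_W/n_{\ell-1}\qquad(1\leq\ell\leq L+1).$$

As the widths diverge, the output converges in law to a Gaussian field; see \cite{Neal} for $L=1$ and
\cite{Hanin} for every depth. Its atypical behavior was described by Macci, Pacchiarotti and Torrisi \cite{MPT}.
For finitely many inputs and a bounded continuous $\sigma$, they obtained:
\begin{itemize}
\item a large deviation principle (LDP) whose speed is the width of the asymptotically narrowest hidden layer
(Theorem \ref{th:LD} below);
\item a moderate deviation principle, i.e., an LDP at every slower speed (Theorem \ref{th:MD} below).
\end{itemize}
Later works deal with linearly growing pre-activations \cite{Vogel}, functional versions \cite{ABH,MPPTT} and
convolutional networks \cite{BDL}.

The proof in \cite{MPT} carries an LDP for random covariance matrices from each layer to the next by a theorem
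of Chaganty \cite{Chaganty}. This requires three verifications: an LDP for the conditional laws along every
convergent sequence of conditioning values, the joint lower semicontinuity of the conditional rate function,
and the compactness of certain unions of its level sets. The proofs in \cite{Vogel,MPPTT} keep this scheme, with
Cram\'er's theorem and an exponential equivalence in place of the G\"artner--Ellis theorem. The proof in
\cite{BDL} also transfers the LDP from layer to layer.

In this paper we prove both theorems of \cite{MPT}, with the same hypotheses and rate functions, without
Chaganty's theorem and without any of the three verifications. The layers are dependent, but the Gaussian
noises which drive them are independent, and the noise of a hidden layer affects the output only through its
empirical measure. Hence the output is, in law, a continuous function of $L+1$ independent objects whose LDPs are
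classical, and one contraction treats all the layers together. The moderate deviations come out as a special
case of the same computation. All the large deviation results that we use are textbook facts, and none of them
involves conditional laws.

Two ingredients are borrowed. The conditionally Gaussian structure of the layers is well known (see
\cite[Section 1.4]{Hanin}), and its expression through independent noises appears in \cite{MPT}; we reprove it
in a few lines. The idea of applying Sanov's theorem to the driving noise and then contracting goes back to
Tanaka's work on interacting diffusions \cite{Tanaka}; see also \cite{CDFM,Fischer}. We are not aware of an
earlier use of this idea for deep Gaussian networks.

Section \ref{sec:results} contains the statements and Section \ref{sec:proofs} their complete proofs. Section
\ref{sec:ReLU} is a complement, which adapts the argument to ReLU and other Lipschitz pre-activations.

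\section{Main results: statements and remarks}\label{sec:results}

The integers $L$, $n_0$ and $m:=n_{L+1}$ are fixed, while $n_\ell=n_\ell(n)\to\infty$ as $n\to\infty$ for
$\ell=1,\ldots,L$. The hypotheses are those of \cite{MPT}.

\begin{condition}\label{cond:sigma}
The pre-activation $\sigma$ is a bounded continuous function.
\end{condition}

\begin{condition}\label{cond:widths}
One of the hidden widths, denoted by $v_n^*$, is such that $n_\ell(n)/v_n^*$ has a limit
$\gamma_\ell\in[1,\infty]$ for each $\ell=1,\ldots,L$.
\end{condition}

Fix inputs $\{x_\alpha\}_{\alpha\in A}\subset\mathbb{R}^{n_0}$, with $d:=|A|<\infty$, and collect the outputs in
the matrix
$$\mathbf{Z}_n:=(Z_h^{(L+1)}(x_\alpha))_{\alpha h}\in\mathbb{R}^{d\times m}.$$
For vectors and matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise Euclidean product and
norm, and $\sigma$ acts on vectors componentwise. Let $\mathbf{1}$ be the $d\times d$ matrix of ones, and put
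$$\mathcal{S}:=\{q\in\mathbb{R}^{d\times d}:q-C_b\mathbf{1}\ \mbox{is symmetric and positive semidefinite}\}.$$
Each $q\in\mathcal{S}$ is positive semidefinite, and its symmetric positive semidefinite square root $q^\#$
depends continuously on $q$ (see \cite[Theorem X.1.1]{Bhatia}).

Let $\nu$ be the standard Normal law on $\mathbb{R}^d$. For $q\in\mathcal{S}$, $u\in\mathbb{R}^d$ and
$\eta,s\in\mathbb{R}^{d\times d}$ we set
\begin{align*}
F(q,u)&:=\sigma(q^\#u)\,\sigma(q^\#u)^\top,&
y(q)&:=\int F(q,u)\,\nu(du),\\
\kappa(\eta;q)&:=\log\int e^{\langle\eta,F(q,u)\rangle}\nu(du),&
\kappa^*(s;q)&:=\sup_{\eta}\{\langle\eta,s\rangle-\kappa(\eta;q)\}.
\end{align*}
On any space, $\Delta(\cdot;p)$ denotes the function which equals $0$ at $p$ and $\infty$ elsewhere. For
$g,q\in\mathcal{S}$, let
$$J_\gamma(g|q):=\left\{\begin{array}{ll}
\gamma\,\kappa^*\big(\frac{g-C_b\mathbf{1}}{C_W};q\big)&\mbox{if}\ 0<\gamma<\infty\\[3pt]
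\Delta(g;C_b\mathbf{1}+C_Wy(q))&\mbox{if}\ \gamma=\infty.
\end{array}\right.$$
Finally, we define the following elements of $\mathcal{S}$:
$$g^{(0)}=\widehat{g}^{(0)}:=\Big(C_b+\frac{C_W}{n_0}\langle x_\alpha,x_\beta\rangle\Big)_{\alpha,\beta\in A},
\qquad\widehat{g}^{(\ell)}:=C_b\mathbf{1}+C_Wy(\widehat{g}^{(\ell-1)})\quad(1\leq\ell\leq L).$$

\begin{theorem}[Large deviations; Theorem 2.1 in \cite{MPT}]\label{th:LD}
Under Conditions \ref{cond:sigma} and \ref{cond:widths}, $\{\mathbf{Z}_n/\sqrt{v_n^*}\}_n$ satisfies the LDP on
$\mathbb{R}^{d\times m}$ with speed $v_n^*$ and good rate function
\begin{equation}\label{eq:IZ}
I_Z(z):=\inf\big\{I_G(g)+\|r\|^2/2:\ g\in\mathcal{S},\ r\in\mathbb{R}^{d\times m},\ g^\#r=z\big\},
\end{equation}
where
\begin{equation}\label{eq:IG}
I_G(g):=\inf\Big\{\sum_{\ell=1}^LJ_{\gamma_\ell}(g^{(\ell)}|g^{(\ell-1)}):\
g^{(1)},\ldots,g^{(L)}\in\mathcal{S},\ g^{(L)}=g\Big\}.
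\end{equation}
\end{theorem}

\begin{theorem}[Moderate deviations; Theorem 2.2 in \cite{MPT}]\label{th:MD}
Let $a_n>0$ be such that $a_n\to 0$ and $a_nv_n^*\to\infty$. Under Conditions \ref{cond:sigma} and
\ref{cond:widths}, $\{\sqrt{a_n}\,\mathbf{Z}_n\}_n$ satisfies the LDP on $\mathbb{R}^{d\times m}$ with speed $1/a_n$
and good rate function
\begin{equation}\label{eq:IMD}
\widetilde{I}_Z(z):=\inf\big\{\|r\|^2/2:\ r\in\mathbb{R}^{d\times m},\ (\widehat{g}^{(L)})^\#r=z\big\}.
\end{equation}
In particular, $\widetilde{I}_Z(z)=\|((\widehat{g}^{(L)})^\#)^{-1}z\|^2/2$ when $\widehat{g}^{(L)}$ is invertible.
\end{theorem}

\begin{remark}
No nondegeneracy is assumed. The proofs make no distinction for $C_b=0$, for repeated inputs or for singular
covariance matrices.
\end{remark}

\begin{remark}
The proof gives a second expression for $I_Z$, namely \eqref{eq:entropy}. There the cost of a hidden layer is
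$\gamma_\ell$ times the relative entropy of the empirical distribution of its noise.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

We first list the classical facts that we use. Then we prove two lemmas and deduce the theorems.

\subsection{Preliminaries on large deviations}

A sequence $\{X_n\}_n$ of random elements of a Polish space $\mathcal{X}$ satisfies the LDP with speed
$v_n\to\infty$ and good rate function $I:\mathcal{X}\to[0,\infty]$ if the sets $\{I\leq a\}$, $a<\infty$, are
compact and
$$\limsup_{n\to\infty}\frac{1}{v_n}\log P(X_n\in C)\leq-\inf_CI,\qquad
\liminf_{n\to\infty}\frac{1}{v_n}\log P(X_n\in O)\geq-\inf_OI$$
whenever $C$ is closed and $O$ is open. For a given sequence and speed, $I$ is unique
\cite[Lemma 4.1.4]{DZ}.

Let $\mathcal{P}$ be the Polish space of probability measures on $\mathbb{R}^d$, with the topology of weak
convergence. The relative entropy of $\mu\in\mathcal{P}$ is $H(\mu):=\int\log\frac{d\mu}{d\nu}\,d\mu$ if
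$\mu\ll\nu$, and $H(\mu):=\infty$ otherwise. It vanishes exactly at $\nu$. In the following list all spaces are
Polish and all rate functions are good.

\begin{enumerate}
\item[(a)] \emph{Sanov's theorem} \cite[Theorem 6.2.10]{DZ}. The empirical measure of $k$ independent vectors with
law $\nu$ satisfies the LDP on $\mathcal{P}$ with speed $k$ and rate function $H$.
\item[(b)] \emph{Cram\'er's theorem} \cite[Corollary 6.1.6]{DZ}. Consider i.i.d.\ vectors in a Euclidean space,
whose logarithmic moment generating function $\Lambda$ is finite near the origin. The mean of the first $k$
satisfies the LDP with speed $k$, and the rate function is the Legendre transform of $\Lambda$.
\item[(c)] \emph{Gaussian scaling} (read off the density, or see \cite[Theorem 2.3.6]{DZ}). If $\mathbf{N}$ has
independent standard Normal entries and $v_n\to\infty$, then $\{\mathbf{N}/\sqrt{v_n}\}_n$ satisfies the LDP with
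speed $v_n$ and rate function $\|\cdot\|^2/2$.
\item[(d)] \emph{Products} (\cite{LS}, or \cite[Exercises 4.1.10 and 4.2.7]{DZ}). Finitely many independent
sequences which satisfy LDPs with a common speed satisfy the joint LDP, and their rate functions add.
\item[(e)] \emph{Contraction principle} \cite[Theorem 4.2.1]{DZ}. If $\{X_n\}_n$ satisfies the LDP with rate
function $I$ and $\Gamma$ is continuous, then $\{\Gamma(X_n)\}_n$ satisfies the LDP with the same speed and rate
function $z\mapsto\inf\{I(x):\Gamma(x)=z\}$.
\end{enumerate}

\subsection{A representation lemma and the cost of one layer}

Define $\Phi:\mathcal{S}\times\mathcal{P}\to\mathcal{S}$ by
$$\Phi(q,\mu):=C_b\mathbf{1}+C_W\int F(q,u)\,\mu(du),$$
and $\Gamma:\mathcal{P}^L\times\mathbb{R}^{d\times m}\to\mathbb{R}^{d\times m}$ by
\begin{equation}\label{eq:Gamma}
\Gamma(\mu_1,\ldots,\mu_L,r):=(g^{(L)})^\#r,\quad\mbox{where}\quad
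g^{(\ell)}=\Phi(g^{(\ell-1)},\mu_\ell)\quad(1\leq\ell\leq L).
\end{equation}
These maps do not depend on $n$. Next, take independent vectors $\{N_j^{(\ell)}:j,\ell\geq 1\}$ with law $\nu$,
and set
$$\mu_n^{(\ell)}:=\frac{1}{n_\ell}\sum_{j=1}^{n_\ell}\delta_{N_j^{(\ell)}}\quad(1\leq\ell\leq L),\qquad
\mathbf{N}:=(N_1^{(L+1)},\ldots,N_m^{(L+1)})\in\mathbb{R}^{d\times m}.$$
For each $n$, these $L+1$ random elements are independent.

\begin{lemma}\label{lem:representation}
Under Condition \ref{cond:sigma}, the map $\Gamma$ is continuous and
$$\mathbf{Z}_n\stackrel{\mathrm{law}}{=}\Gamma(\mu_n^{(1)},\ldots,\mu_n^{(L)},\mathbf{N}).$$
\end{lemma}

\begin{proof}
If $(q_k,\mu_k)\to(q,\mu)$, then $\delta_{q_k}\otimes\mu_k\to\delta_q\otimes\mu$ weakly, by Slutsky's theorem.
Since $F$ is bounded and continuous on $\mathcal{S}\times\mathbb{R}^d$, we get $\Phi(q_k,\mu_k)\to\Phi(q,\mu)$. Thus
$\Gamma$ is a composition of continuous maps.

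Write $Z_i^{(\ell)}:=(Z_i^{(\ell)}(x_\alpha))_{\alpha\in A}\in\mathbb{R}^d$. By \eqref{eq:model}, the vectors
$Z_i^{(1)}$ are independent and centered Normal with covariance $g^{(0)}$. For $1\leq\ell\leq L$, the vector
$Z_i^{(\ell+1)}$ is a linear combination of $(1,\ldots,1)^\top$ and of the vectors $\sigma(Z_j^{(\ell)})$, with
new independent Normal coefficients. So, given the first $\ell$ layers, the vectors $Z_i^{(\ell+1)}$ are
independent and centered Normal with covariance
\begin{equation}\label{eq:covariance}
C_b\mathbf{1}+\frac{C_W}{n_\ell}\sum_{j=1}^{n_\ell}\sigma(Z_j^{(\ell)})\,\sigma(Z_j^{(\ell)})^\top.
\end{equation}
Now put $G^{(0)}:=g^{(0)}$, $G^{(\ell)}:=\Phi(G^{(\ell-1)},\mu_n^{(\ell)})$ and
$Y_i^{(\ell)}:=(G^{(\ell-1)})^\#N_i^{(\ell)}$. Then $G^{(\ell)}$ is the matrix \eqref{eq:covariance} with $Y$ in
place of $Z$, and the vectors $N_i^{(\ell+1)}$ are independent of the first $\ell$ layers of $Y$. Hence the layers
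of $Y$ and of $Z$ form Markov chains with the same initial law and the same transitions. The last layer of $Y$ is
$(G^{(L)})^\#\mathbf{N}=\Gamma(\mu_n^{(1)},\ldots,\mu_n^{(L)},\mathbf{N})$.
\end{proof}

We set $H_\gamma:=\gamma H$ for $0<\gamma<\infty$, and $H_\infty:=\Delta(\cdot;\nu)$. Part (i) of the next lemma is
a standard change of speed (compare \cite[Lemma 1]{GMP}), and part (ii) is the classical link between the rate
functions of Sanov and Cram\'er.

\begin{lemma}\label{lem:layer}
Assume Condition \ref{cond:sigma}, and let $\gamma\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $v_n\to\infty$ and $n_\ell/v_n\to\gamma$, then $\{\mu_n^{(\ell)}\}_n$ satisfies the LDP with speed
$v_n$ and good rate function $H_\gamma$.
\item[(ii)] For all $q,g\in\mathcal{S}$ we have $\inf\{H_\gamma(\mu):\Phi(q,\mu)=g\}=J_\gamma(g|q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\gamma<\infty$, take $k=n_\ell$ in (a) and multiply the bounds by $n_\ell/v_n$. Let $\gamma=\infty$. If
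$C$ is closed and $\nu\notin C$, then $\inf_CH>0$, because $H$ is good and vanishes only at $\nu$. So (a) gives
$v_n^{-1}\log P(\mu_n^{(\ell)}\in C)\to-\infty$. Passing to complements, $P(\mu_n^{(\ell)}\in O)\to 1$ for every
open $O$ containing $\nu$. The bounds for all other closed or open sets are trivial.

(ii) For $\gamma=\infty$, this is the identity $\Phi(q,\nu)=C_b\mathbf{1}+C_Wy(q)$. For $\gamma<\infty$, fix $q$ and
consider the means $\frac{1}{k}\sum_{j=1}^kF(q,N_j^{(1)})$. They satisfy an LDP with speed $k$ by (a) and (e),
applied to the continuous map $\mu\mapsto\int F(q,u)\,\mu(du)$, and also by (b). The two rate functions must agree,
that is,
\begin{equation}\label{eq:duality}
\inf\Big\{H(\mu):\int F(q,u)\,\mu(du)=s\Big\}=\kappa^*(s;q).
\end{equation}
Take $s=(g-C_b\mathbf{1})/C_W$ and multiply by $\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{th:LD}}\label{sub:LD}

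Write $v_n:=v_n^*$. We use only that $v_n\to\infty$ and $n_\ell/v_n\to\gamma_\ell\in(0,\infty]$ for
$\ell=1,\ldots,L$. Since $\Gamma$ is linear in its last argument, Lemma \ref{lem:representation} gives
$$\mathbf{Z}_n/\sqrt{v_n}\stackrel{\mathrm{law}}{=}
\Gamma\big(\mu_n^{(1)},\ldots,\mu_n^{(L)},\mathbf{N}/\sqrt{v_n}\big).$$
The arguments of $\Gamma$ are independent, and each satisfies an LDP with speed $v_n$, by Lemma
\ref{lem:layer}(i) and (c). By (d) and (e), $\{\mathbf{Z}_n/\sqrt{v_n}\}_n$ satisfies the LDP with speed $v_n$ and
good rate function
\begin{equation}\label{eq:entropy}
z\mapsto\inf\Big\{\sum_{\ell=1}^LH_{\gamma_\ell}(\mu_\ell)+\frac{\|r\|^2}{2}:\ \Gamma(\mu_1,\ldots,\mu_L,r)=z\Big\}.
\end{equation}
To compute the infimum, first fix $r$ and the matrices $g^{(1)},\ldots,g^{(L)}\in\mathcal{S}$ of \eqref{eq:Gamma},
subject to $(g^{(L)})^\#r=z$. The only constraint on $\mu_\ell$ is then $\Phi(g^{(\ell-1)},\mu_\ell)=g^{(\ell)}$. So
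we can minimize over each $\mu_\ell$ separately, and Lemma \ref{lem:layer}(ii) yields
$$\sum_{\ell=1}^LJ_{\gamma_\ell}(g^{(\ell)}|g^{(\ell-1)})+\frac{\|r\|^2}{2}.$$
The infimum of this quantity over the admissible $g^{(1)},\ldots,g^{(L)}$ and $r$ is $I_Z(z)$. \qed

\subsection{Proof of Theorem \ref{th:MD}}\label{sub:MD}

Take $v_n:=1/a_n$. Then $v_n\to\infty$ and $n_\ell/v_n=(n_\ell/v_n^*)(a_nv_n^*)\to\infty$ for $\ell=1,\ldots,L$. So
the previous proof applies, with every $\gamma_\ell$ replaced by $\infty$. The sum in \eqref{eq:IG} is now $0$ if
$g^{(\ell)}=\widehat{g}^{(\ell)}$ for all $\ell$, and $\infty$ otherwise. Hence
$I_G=\Delta(\cdot;\widehat{g}^{(L)})$, and \eqref{eq:IZ} reduces to \eqref{eq:IMD}. \qed

\section{Deep neural networks with ReLU or Lipschitz pre-activation}\label{sec:ReLU}

The ReLU function $\sigma(x)=\max\{x,0\}$ is treated in \cite[Section 4]{MPT} for a single input. Large
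deviations for several inputs and linearly growing $\sigma$ are studied in \cite{Vogel,MPPTT,BDL}. For unbounded
$\sigma$, integration of $F$ is no longer weakly continuous. The contraction still works if the noise of a layer is
recorded by an empirical mean of functions of $q$, instead of an empirical measure.

We need one more form of Cram\'er's theorem \cite[Theorem 6.1.3 and Lemma 1.2.18]{DZ}.
\begin{enumerate}
\item[(f)] Let $f_k$ be the mean of $k$ i.i.d.\ random elements of a closed convex subset $\mathcal{E}$ of a
separable Fr\'echet space. Suppose that, for every $a>0$, there is a compact $K\subset\mathcal{E}$ such that
$P(f_k\notin K)\leq e^{-ak}$ for all $k$. Then $\{f_k\}_k$ satisfies the LDP on $\mathcal{E}$ with speed $k$ and a
good rate function.
\end{enumerate}

\begin{proposition}\label{prop:Lipschitz}
Theorems \ref{th:LD} and \ref{th:MD} remain true if Condition \ref{cond:sigma} is replaced by the assumption
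that $\sigma$ is Lipschitz.
\end{proposition}

\begin{proof}
With uniform convergence on compact sets, $C(\mathcal{S};\mathbb{R}^{d\times d})$ is a separable Fr\'echet space.
Let $\mathcal{E}$ be the closed convex subset of functions with symmetric positive semidefinite values, and put
$$f_k^{(\ell)}:=\frac{1}{k}\sum_{j=1}^kF(\cdot,N_j^{(\ell)})\in\mathcal{E}.$$
For $t>0$, let $K_t$ be the set of $f\in\mathcal{E}$ such that, for all $p,q\in\mathcal{S}$,
$$\|f(q)\|\leq t(1+\|q^\#\|)^2,\qquad\|f(q)-f(p)\|\leq t(1+\|q^\#\|+\|p^\#\|)\,\|q^\#-p^\#\|.$$
It is compact by the Arzel\`a--Ascoli theorem. Since $\sigma$ is Lipschitz, there is $c=c(\sigma,d)>0$ such that
$F(\cdot,u)\in K_{c(1+\|u\|^2)}$ for every $u$. In particular, $\kappa(\cdot;q)$ is finite near the origin.
Moreover, by the triangle inequality and Markov's inequality,
$$P\big(f_k^{(\ell)}\notin K_{c(1+t)}\big)\leq P\Big(\sum_{j=1}^k\|N_j^{(\ell)}\|^2>kt\Big)
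\leq\big(2^{d/2}e^{-t/4}\big)^k.$$
So, by (f), $\{f_k^{(\ell)}\}_k$ satisfies the LDP with speed $k$ and a good rate function $\mathcal{H}$.
Contracting by $f\mapsto f(q)$ and comparing with (b), we obtain
\begin{equation}\label{eq:duality-bis}
\inf\{\mathcal{H}(f):f(q)=s\}=\kappa^*(s;q).
\end{equation}
Being the good rate function of an LDP, $\mathcal{H}$ has a zero $f$. For every $q$, \eqref{eq:duality-bis} gives
$\kappa^*(f(q);q)=0$. Thus $\eta=0$ maximizes $\langle\eta,f(q)\rangle-\kappa(\eta;q)$, and differentiation gives
$f(q)=y(q)$. Hence $\mathcal{H}$ vanishes exactly at the function $y$.

Now replace $\mathcal{P}$, $H$, $\nu$ and $\mu_n^{(\ell)}$ by $\mathcal{E}$, $\mathcal{H}$, $y$ and
$f_{n_\ell}^{(\ell)}$, keeping the same vectors $N_j^{(\ell)}$, and redefine $\Phi(q,f):=C_b\mathbf{1}+C_Wf(q)$. This map
is continuous on $\mathcal{S}\times\mathcal{E}$ and produces the same matrices $G^{(\ell)}$ as before, so Lemma
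\ref{lem:representation} holds. Lemma \ref{lem:layer} holds too, with the LDP just proved in place of (a) and with
\eqref{eq:duality-bis} in place of \eqref{eq:duality}. Sections \ref{sub:LD} and \ref{sub:MD} then apply without
change.
\end{proof}

\end{document}
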